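\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,natbib,hyperref}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Ev}{\mathcal{E}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\tpi}{\widetilde{\pi}}
\newcommand{\hV}{\widehat{V}}
\DeclareMathOperator{\rng}{rng}
\DeclareMathOperator{\miss}{miss}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Soft}{Soft}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

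\title{Offline Zero-Sum Markov Games without Bellman Completeness:\\ Which Strategies Must the Data Cover?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study offline two-player zero-sum Markov games with large state spaces, where the data are trajectories and the function class is only assumed to realize the value function of every strategy pair. Unilateral concentration suffices in tabular and Bellman-complete games, but we show that it fails here: learning a Nash equilibrium can require $2^{\Omega(H)}$ trajectories of length $H$, even with linear features of constant dimension. The game becomes solvable once the data also cover a best response to each candidate strategy, and neither requirement can be relaxed by a single strategy pair. Our main tool is an estimator that evaluates any strategy with density ratio $C$ to accuracy $\epsilon$ from $\widetilde O(CH^6\log|\F|/\epsilon^2)$ trajectories. It works for an arbitrary function class $\F$ and an unknown exploration strategy, and it needs no coverage of any other strategy. It also shows that unilateral concentration suffices for learning the value of the game, and that single-policy concentration suffices for single-agent offline reinforcement learning. Thus, under the standard partial coverage assumptions, Bellman completeness can be dropped with one player but not with two.
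\end{abstract}

\section{Introduction}

An offline learner has to find a good strategy from logged play, so it can only succeed if the log contains the right situations. In a Markov decision process (MDP), it is enough that the data cover one optimal policy \citep{rashidinejad,xie}. \citet{cuia} found the corresponding condition for two-player zero-sum Markov games. It is \emph{unilateral concentration}: the data cover every strategy pair in which one player follows a Nash equilibrium (NE). The dependence of their tabular bound on the number of actions was later improved by \citet{cuib} and \citet{yan}, the latter with a matching lower bound.

Games of practical interest have too many states for tabular methods. The sufficiency of unilateral concentration has been extended to linear Markov games \citep{zhong} and to general function classes \citep{zhang}, but these extensions rely on \emph{Bellman completeness}, meaning that the class is closed under Bellman backups. Completeness can be destroyed by adding one function to the class. A long-standing goal is to replace it with \emph{realizability}, which only asks that the class contain the true value functions \citep{chen}.

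Lower bounds narrow down where this is possible. With individual transitions as data, realizing the values of all policies is not enough \citep{foster}. With trajectories, realizing the value of the target policy is not enough \citep{jia,liu}. This leaves trajectories together with realizability for all strategies. In that setting, \citet{tka24,tka26} obtained polynomial bounds for MDPs when the class is linear and the data cover \emph{every} policy. We consider partial coverage, general classes and two players:

\begin{center}
\emph{If the function class only realizes the value functions,\\ which strategies must the data cover for an NE to be learnable?}
\end{center}

The answer rests on two facts. Every covered strategy can still be evaluated at the usual rate. However, the learner can no longer tell \emph{which} strategies are covered. In a tabular game, an uncovered strategy pair is a visibly missing entry of the payoff matrix. Without completeness, it can be a wrong entry that looks like all the others, and more coverage is needed to tolerate such entries.

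\subsection{Main Contributions}

$\bullet$ First, we prove that unilateral concentration is \emph{not sufficient} without completeness (Theorem~\ref{thm:lower}). The hard games are turn-based, with two actions per player, constant unilateral concentrability, and value functions that are exactly linear in $36$ known features. Every algorithm needs $\Omega(2^{H/2})$ trajectories to reach a constant duality gap.

$\bullet$ Second, we show that \emph{every covered strategy can be evaluated} (Theorem~\ref{thm:eval}). The error is $\widetilde O(\sqrt{CH^6\log|\F|/n})$, where $C$ bounds the density ratio of that one strategy and $n$ is the number of trajectories. The exploration strategy may be unknown and history-dependent. The best published bound we know of needs $\widetilde O(C^5H^7d^3/\epsilon^2)$ trajectories, and assumes a $d$-dimensional linear class, coverage of all policies and a known exploration policy \citep{tka26}. We remove all three assumptions. In the linear case our bound is $\widetilde O(CH^6d/\epsilon^2)$.

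$\bullet$ Third, we determine what partial coverage permits. Given finite strategy classes, unilateral concentration suffices for learning the \emph{value} of the game. Together with a condition that we call \emph{best-response concentration}, it suffices for learning an NE (Theorem~\ref{thm:game}). The combined assumption is minimal in the sense of \citet{cuia}: efficient learning is impossible if either part may fail for one strategy pair. In MDPs, single-policy concentration alone suffices (Theorem~\ref{thm:mdp}). With strategy classes, our rates for learning a strategy are optimal up to logarithms and powers of $H$.

\textbf{Main Techniques.} We reweight the logged trajectories, one step at a time, so that they resemble the target strategy when tested against $\F$. Such weights can grow exponentially with $H$. We cap them by allowing the estimator to \emph{veto} a target action and keep the logged action instead. The weights then describe a modified strategy, whose value function is also realizable. A second family of tests ensures that vetoes occur only where the weights are congested, and a self-bounding inequality shows that such vetoes barely change the value of a covered strategy. One closed-form online rule passes both families of tests at rate $n^{-1/2}$.

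\subsection{Related Work}

\paragraph{Offline Markov games.} \citet{cuia} and \citet{zhong} showed that covering the NE alone is insufficient, and gave pessimistic algorithms under unilateral concentration. \citet{cuib} and \citet{zhang} work with a pre-specified strategy class, as we do. These algorithms use confidence bounds that are valid for all strategies and tight for covered ones. Remark~\ref{rem:pess} shows that no such bounds exist in our setting.

\paragraph{Offline RL without completeness.} Completeness can be exchanged for stronger coverage \citep{bvft} or for a second class that realizes density ratios \citep{uehara,jianghuang,zhan}. For linear classes that realize all policies, \citet{weisz} introduced the range of a state and the idea of skipping states of small range. They also observed that a reward dominated by the range can be encoded in the value functions of policies, and we use this observation in Lemma~\ref{lem:self}. \citet{tka24,tka26} implement skipping offline by following the logged actions, and are the closest predecessors of our estimator. Our vetoes are triggered by congestion, so we never have to identify the true range. \citet{zheng} studies computation in the linear case. Our lower bound borrows the hidden partition of states from \citet{foster}, and the corridor that resamples a hidden state from \citet{jia}.

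\paragraph{Weighting and online learning.} Lemma~\ref{lem:tele} is the identity behind minimax weight learning \citep{uehara,jianghuang}, and \citet{huang} clip density ratios recursively in low-rank MDPs. Our online rule is an instance of approachability and defensive forecasting \citep{blackwell,vovk}, with the multiplicative update of \citet{cesa}. Pairing moment tests with a small family of calibration tests to keep the rate $n^{-1/2}$ follows \citet{okoroafor}. The step that imitates logged actions is related to \citet{moulin}, and Lemma~\ref{lem:boost} is a version of the regularity lemma of \citet{ttv}.

\section{Preliminaries}

\subsection{Two-Player Zero-Sum Markov Game}

A game has horizon $H$, a finite but arbitrarily large state space $\S$, an initial state $s_1$, and finite action sets $\mathcal A$ and $\mathcal B$. We write $u=(a,b)\in\U=\mathcal A\times\mathcal B$ for a joint action. At step $h$, the reward $r_h\in[0,1]$ and the next state are drawn from an unknown law that depends only on $(h,s_h,u_h)$. The set of available states may depend on the step, and statements about step $h$ refer to that set.

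A Markov strategy $\mu$ of the max player gives a distribution $\mu_h(\cdot|s)$ on $\mathcal A$, and likewise $\nu$ for the min player. A \emph{joint strategy} $\sigma$ gives a distribution $\sigma_h(\cdot|s)$ on $\U$. Strategy pairs $\pi=(\mu,\nu)$ are the joint strategies of product form. Let $V_h^\sigma(s)$ and $Q^\sigma_h(s,u)$ be the expected total rewards from step $h$ on, and put $V^\sigma=V_1^\sigma(s_1)$. Define
\[
V^{\mu,*}=\min_\nu V^{\mu,\nu},\qquad V^{*,\nu}=\max_\mu V^{\mu,\nu},\qquad \Gap(\mu,\nu)=V^{*,\nu}-V^{\mu,*}.
\]
These optima range over all strategies, and the strategies that attain them are \emph{best responses}. An NE $(\mu^*,\nu^*)$ is a pair with zero gap. Its value $V^*$ satisfies $V^{\mu,*}\le V^*\le V^{*,\nu}$ for all $\mu,\nu$. An MDP is the case $|\mathcal B|=1$.

\subsection{Offline Game with Function Approximation}

The dataset $\D$ consists of $n$ independent trajectories $(s_h,u_h,r_h)_{h\in[H]}$ of an exploration strategy $\rho$. This strategy is unknown, and it may be correlated and history-dependent. The learner has a finite class $\F$ of functions $\S\times\U\to[0,H]$.

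\begin{assumption}[Realizability]\label{asp:real}
For every strategy pair $\pi$ and every $h\in[H]$, some $f\in\F$ satisfies $\|f-Q_h^\pi\|_\infty\le\zeta$.
\end{assumption}

Our algorithms do not need to know $\zeta$. For an infinite class, $\F$ is a $\zeta$-net. A bounded linear class of dimension $d$ then has $\log|\F|=\widetilde O(d)$.

\paragraph{Dataset Coverage Assumptions.} Let $d_h^\sigma(s,u)$ be the probability of $(s_h,u_h)=(s,u)$ under $\sigma$, and define $d_h^\rho$ in the same way. For $C\ge1$, let
\[
\miss_C(\pi)=\max_{h}\sum_{s,u}\big(d_h^\pi(s,u)-C\,d_h^\rho(s,u)\big)_+ .
\]
We call $\pi$ \emph{$C$-covered} if $\miss_C(\pi)=0$, that is, if $d_h^\pi\le Cd_h^\rho$ for all $h$. For games, the learner also has finite strategy classes $\Pi^{\max}$ and $\Pi^{\min}$, and we put $\Pi=\Pi^{\max}\times\Pi^{\min}$.

\begin{assumption}[Unilateral concentration]\label{asp:uni}
There is an NE $(\mu^*,\nu^*)\in\Pi$ such that $(\mu^*,\nu)$ and $(\mu,\nu^*)$ are $C$-covered for all $(\mu,\nu)\in\Pi$.
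\end{assumption}

\begin{assumption}[Best-response concentration]\label{asp:br}
Every $\mu\in\Pi^{\max}$ has a best response $\nu\in\Pi^{\min}$ such that $(\mu,\nu)$ is $C$-covered. The same holds with the players exchanged.
\end{assumption}

Assumption~\ref{asp:uni} is the condition of \citet{cuia}, restricted to $\Pi$. The two assumptions together involve at most $2(|\Pi^{\max}|+|\Pi^{\min}|)$ of the $|\Pi^{\max}||\Pi^{\min}|$ pairs. The other pairs may have infinite density ratio.

\paragraph{Notations.} $\E_\sigma$ is the expectation under $\sigma$. A plain $\E$ is the expectation over a fresh trajectory of $\rho$, with everything computed from $\D$ held fixed. For a function $g$ on $\S\times\U$, we write
\[
g(s,\sigma_h)=\sum_u\sigma_h(u|s)g(s,u),\qquad \rng g(s)=\max_ug(s,u)-\min_ug(s,u).
\]
Finally, $x_+=\max\{x,0\}$.

\section{Impossibility Results}\label{sec:lower}

We show that neither Assumption~\ref{asp:uni} nor Assumption~\ref{asp:br} suffices alone, even when only one strategy pair is uncovered.

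\begin{theorem}\label{thm:lower}
For every even $H\ge6$ there are two families of games with $|\mathcal A|=|\mathcal B|=2$, total reward in $[0,1]$ and uniformly random $\rho$, with the following properties. Within each family, $\Pi$ is fixed and $|\Pi|\le6$. Every $Q_h^\pi$ is linear in $36$ fixed indicator features, $\Pi$ contains an NE, and all pairs in $\Pi$ except one are $64$-covered.
\begin{enumerate}
\item[(i)] The games of the first family are turn-based and satisfy Assumption~\ref{asp:uni} with $C=64$. In fact, $(\mu^*,\nu)$ and $(\mu,\nu^*)$ are $64$-covered for all strategies $\mu,\nu$.
\item[(ii)] The games of the second family satisfy Assumption~\ref{asp:br} with $C=64$.
\end{enumerate}
For any algorithm and any $n\le2^{H/2}/200$, each family contains a game on which the expected gap of the output is at least $0.09$.
\end{theorem}

\begin{proof}
Let $H=2L+4$ and $M=L4^L$. Rewards are paid only at step $H$. To \emph{end with payoff $x$} means to enter an absorbing state that pays $x$ at step $H$. At step $1$, the game either ends or moves to a state where the max player chooses one of two doors. Door $\theta\in\{1,2\}$ is \emph{blocked} and the other door is \emph{open}.

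\emph{The doors.} Behind each door there is an entry state (step $3$), a corridor of $L$ layers with $2M$ states each, a lock of $L$ successive states, and a prize state (step $H$). At each lock state, the owner of the lock either \emph{advances} or moves to the door's exit, which ends the game with payoff $p$. At the entry and in the first $L-1$ layers, the max player chooses \emph{keep} or \emph{shuffle}. All other actions behind a door have no effect.
\begin{itemize}
\item Behind the open door, each corridor state is uniform on its layer, regardless of the previous state and action. After layer $L$, a fair coin decides between the exit and the lock. The prize pays $1-p$.
\item Behind the blocked door, each layer is secretly colored, half red and half blue. Shuffle leads to a uniform state of the next layer. Keep leads to a uniform state of the next layer with the current color, where the entry counts as red. After layer $L$, red leads to the exit and blue to the lock. The prize pays $p$.
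\end{itemize}
The two families use the following parameters. The members of a family differ only in $\theta$ and the coloring.
\[
\begin{array}{c|cc}
\multicolumn{3}{c}{\text{(i) } p=1,\text{ min player owns the locks}}\\
\text{step 1}&\text{out}&\text{in}\\\hline
\text{either action}&7/8&\text{doors}
\end{array}
\qquad\qquad
\begin{array}{c|cc}
\multicolumn{3}{c}{\text{(ii) } p=0,\text{ max player owns the locks}}\\
\text{step 1}&\text{out}&\text{in}\\\hline
\text{play}&1/2&\text{doors}\\
\text{guard}&0&1
\end{array}
\]
The blocked door pays $p$ whatever the players do. The open door is worth $1/2$ when the owner always advances, which is the owner's best choice.

\emph{Realizability.} For every $\pi$, the function $Q_h^\pi$ is constant on each corridor layer. Behind the blocked door it equals $p$, and behind the open door all states of a layer have the same transition law. Put the entry, corridor, lock and prize of a door into one cell, and give each of the at most seven other states its own cell. For fixed $h$ and $\pi$, the value $Q_h^\pi(s,u)$ depends only on the cell of $s$ and on $u$. This gives $9\cdot4=36$ features.

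\emph{Coverage.} Let $\mu^j$ choose play, door $j$, keep and advance whenever these choices arise. Let $\nu^{\rm out}$ and $\nu^{\rm in}$ take the named action and then always advance. These strategies form $\Pi^{\max}$ and $\Pi^{\min}$. In (ii) we add a strategy $\mu^{\rm guard}$ that chooses guard.

Consider a pair that never enters the open door and always keeps. It visits only the states at steps $1$ and $2$, the outcomes of step $1$, the blocked entry, uniformly distributed red states, and the blocked exit. Under $\rho$, each door is entered with probability at least $1/8$, and in every layer the color is red with conditional probability at least $1/2$. So the pair has state density ratio at most $16$, and it is $64$-covered. Hence the only pair in $\Pi$ that can fail to be $64$-covered is $(\mu^{3-\theta},\nu^{\rm in})$.

In (i), $(\mu^\theta,\nu^{\rm out})$ is an NE of value $7/8$, and all its unilateral deviations are of the covered kind. In (ii), $(\mu^{3-\theta},\nu^{\rm out})$ is an NE of value $1/2$. Best responses to $\mu^\theta,\mu^{3-\theta},\mu^{\rm guard},\nu^{\rm out},\nu^{\rm in}$ are $\nu^{\rm in},\nu^{\rm out},\nu^{\rm out},\mu^1,\mu^{\rm guard}$, respectively, and all five pairs are covered.

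\emph{The data hide $\theta$.} Color the layers independently and uniformly at random, and let $\mathbb P_\theta$ be the resulting law of $\D$. Let $\mathbb P_0$ be the law when both doors have the dynamics of the open door and both prizes pay $p$.

To sample from $\mathbb P_\theta$, first draw the visited colors and all of the data except the names of the states in the blocked corridor. The law of this stage does not depend on the coloring. Given this stage, the names in different layers are independent, and their law in one layer is invariant under permutations of that layer. Conditioned on being distinct, they are therefore uniform over distinct tuples. The same is true of independent uniform names, and in both cases a repetition has probability at most $n^2/(2M)$. So replacing the names by independent uniform ones costs at most $Ln^2/M$ in total variation.

After this replacement, the colors affect a trajectory only through the last color. Given the preceding actions, that color is a fair coin unless all $L$ decisions were keep. A trajectory can thus be coupled with one from $\mathbb P_0$ unless it keeps $L$ times or reaches a prize. Each of these events has probability at most $2^{-L}$. Since $n\le2^L/50$,
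\[
\mathrm{TV}(\mathbb P_1,\mathbb P_2)\le2\big(Ln^2/M+2n2^{-L}\big)\le0.1 .
\]

\emph{The gap.} Suppose that the output $\widehat\mu$ chooses door $\theta$ with probability $q$, and in (ii) chooses play with probability $x$. In (i), the response $\nu^{\rm in}$ gives
\[
V^*-V^{\widehat\mu,*}\ge\tfrac78-\tfrac{1+q}2=\tfrac18-\tfrac12\big(q-\tfrac12\big).
\]
In (ii), averaging the responses $\nu^{\rm out}$ and $\nu^{\rm in}$ with weights $3/5$ and $2/5$ gives
\[
V^*-V^{\widehat\mu,*}\ge\tfrac12-\tfrac35\cdot\tfrac x2-\tfrac25\big(1-x+\tfrac{x(1-q)}2\big)=\tfrac1{10}+\tfrac15x\big(q-\tfrac12\big).
\]
For a fixed output, $q-\frac12$ and $x(q-\frac12)$ lie in $[-\frac12,\frac12]$ and change sign with $\theta$. For uniform $\theta$, their expectations are therefore at most $\mathrm{TV}(\mathbb P_1,\mathbb P_2)/2\le0.05$ in absolute value. The gap is at least $V^*-V^{\widehat\mu,*}$, so its expectation is at least $0.09$ for some $\theta$ and some coloring.
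\end{proof}

\begin{remark}[Pessimism is unavailable]\label{rem:pess}
Suppose that a procedure returned, with probability $0.99$, lower bounds on $V^\pi$ that are valid on all of $\Pi$ and within $0.01$ on covered pairs. In family (i), maximizing the worst-case lower bound would identify $\theta$. So no such procedure exists for $n\le2^{H/2}/200$.
\end{remark}

\begin{remark}
As in \citet{cuia}, coverage is required for one NE. In family (i), one can add an arbitrarily small reward $\lambda$ for each keep. Then every subgame-perfect NE is unilaterally covered, while the realizability error and the lower bound change by at most $H\lambda$.
\end{remark}

\section{Provably Efficient Algorithm under Partial Coverage}

We first construct the estimator, and then apply it to games and to MDPs. Throughout this section, Assumption~\ref{asp:real} holds, $C\ge1$ and $0<\delta<1$ are inputs, and
\[
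\iota=\log\frac{16(H+1)(|\F|+1)^2|\Pi|}{\delta},\qquad \epsilon_n=192\sqrt{\frac{CH^6\iota}{n}}+36H\zeta .
\]

\subsection{Strategy Evaluation by Balancing with Vetoes}\label{sec:eval}

Fix a target pair $\pi$ and set $K=8CH$. We construct weights $W_0=1,W_1,\dots,W_H$, where $W_h\in[0,K]$ is a function of a trajectory up to $(s_h,u_h)$. The estimate of $V^\pi$ is an empirical mean of $\sum_hW_hr_h$.

A \emph{rule} for step $h$ consists of a veto probability $v:\S\times\U\to[0,1]$, a refill fraction $e:\S\times\U\to[0,1]$, and a substitute action $u^+:\S\to\U$. On a trajectory with $W=W_{h-1}$ and $(s,u)=(s_h,u_h)$, it defines
\[
\bar v(s)=\sum_{u'}\pi_h(u'|s)v(s,u'),\qquad R=W\bar v(s),\qquad W'=R+(K-R)\,e(s,u).
\]
The vetoed part $R$ of the weight stays on the trajectory and follows the logged action. The rest should follow $\pi$. It is removed, and refilled into the unused capacity $K-R$ of suitable trajectories. Note that $W'\in[0,K]$.

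Let $\G=\{f/H:f\in\F\}\cup\{1\}$ and $\Psi=\{\rng f/H:f\in\F\}\cup\{1\}$. A rule is scored by at most $N=4(|\F|+1)$ \emph{tests}, namely $X_g$, $-X_g$, $Y_\psi$ and $Z_g$ for $g\in\G$ and $\psi\in\Psi$:
\begin{align*}
X_g&=W\sum_{u'}\pi_h(u'|s)\big(1-v(s,u')\big)g(s,u')-(K-R)\,e(s,u)\,g(s,u),\\
Y_\psi&=\big[(K-R)\,v(s,u)-R\big]\,\psi(s),\\
Z_g&=R\,\big[g(s,u)-g(s,u^+(s))\big].
\end{align*}
We want every test to have mean at most about zero. The tests $\pm X_g$ say that the refilled weight resembles the removed weight. The tests $Y_\psi$ say that the vetoed weight would fill the unused capacity of the vetoed state-action pairs. The tests $Z_g$ say that the substitute is as good as the logged action, and they are needed only in Section~\ref{sec:mdp}.

Given positive multipliers $\omega(T)$ for the tests $T$, put $\gamma=\sum_g(\omega(X_g)-\omega(-X_g))\,g$ and $\varphi=\sum_\psi\omega(Y_\psi)\,\psi>0$. We use the rule
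\begin{equation}\label{eq:rule}
v=\frac{\gamma_+}{\gamma_++\varphi},\qquad e=(1-v)\1\{\gamma>0\},\qquad u^+(s)\in\argmax_u\sum_g\omega(Z_g)g(s,u).
\end{equation}

\begin{algorithm}[t]
\caption{Balancing with Vetoes}\label{alg:eval}
\begin{algorithmic}
\STATE {\bfseries Input:} Dataset $\D$, target $\pi$, class $\F$, parameters $C$ and $\iota$.
\STATE {\bfseries Initialization:} Set $m=\lfloor n/(H+1)\rfloor$, $\xi=\sqrt{128K\iota/m}$, $\eta=\xi/(32K)$ and $W_0=1$. If $m=0$ or $H\xi>1$, return $0$ and $\pi$. Take disjoint batches $\D_1,\dots,\D_{H+1}$ of $m$ trajectories each.
\FOR{$h=1,\dots,H$}
\STATE Set $\omega(T)=1$ for every test $T$.
\FOR{$i=1,\dots,m$}
\STATE Compute the $i$th rule by \eqref{eq:rule}.
\STATE For every test $T$, let $T_i$ be its value for this rule on the $i$th trajectory of $\D_h$, and multiply $\omega(T)$ by $1+\eta T_i$.
\ENDFOR
\STATE Let the functions $W_h$ and $v_h$ be the averages of $W'$ and $v$ over the $m$ rules.
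\STATE Let $\pi_h^+(\cdot|s)$ pick one of the rules uniformly, draw $u\sim\pi_h(\cdot|s)$, and replace $u$ by $u^+(s)$ with probability $v(s,u)$.
\ENDFOR
\STATE {\bfseries Output:} $\hV(\pi)=\min\big\{H,\frac1m\sum_{\D_{H+1}}\sum_hW_hr_h\big\}$ and the joint strategy $\pi^+$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:eval}
Let $\Pi$ be any finite set of strategy pairs, and run Algorithm~\ref{alg:eval} on each of them. With probability at least $1-\delta$, for all $\pi\in\Pi$,
\[
\big|\hV(\pi)-V^\pi\big|\le\epsilon_n+2H^2\miss_C(\pi)\qquad\text{and}\qquad V^{\pi^+}\ge\hV(\pi)-\epsilon_n .
\]
In particular, every $C$-covered pair in $\Pi$ is evaluated to within $\epsilon_n$.
\end{theorem}

\begin{proof}[Proof Sketch]
The rule \eqref{eq:rule} gives $\sum_T\omega(T)T\le0$ on every possible trajectory. So the total of the multipliers never grows, which forces every test to have average mean at most $\xi$. By the tests $\pm X_g$, the weights evaluate a strategy $\tpi$ that follows $\pi$ except at vetoes.

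Let $\Ev$ be the largest expected effect, under $\pi$, of the vetoes at one step on any true $Q$-function. By coverage and the tests $Y_\psi$, it is at most about $2C/K$ times the same effect under the weights. This effect is a difference of the values of two strategies, so the weights evaluate it with error $O(H(\Delta+\Ev))$, where $\Delta=H\xi+18\zeta$. For covered $\pi$ we obtain $\Ev\le(\Delta+\Ev)/2$, and hence $\Ev\le\Delta$. Appendix~\ref{apx:eval} has the full proof.
\end{proof}

The approximation error $\zeta$ is not multiplied by $C$. The running time is polynomial in $n$, $H$, $|\F|$ and $|\U|$.

\subsection{Learning the Value and the Nash Equilibrium}

Since pessimism is unavailable, we use the estimates without any bonus:
\[
\widehat\mu\in\argmax_{\mu\in\Pi^{\max}}\min_{\nu\in\Pi^{\min}}\hV(\mu,\nu),\qquad
\widehat\nu\in\argmin_{\nu\in\Pi^{\min}}\max_{\mu\in\Pi^{\max}}\hV(\mu,\nu),\qquad
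\hV^*=\min_{\nu\in\Pi^{\min}}\hV(\widehat\mu,\nu).
\]

\begin{theorem}\label{thm:game}
Under Assumption~\ref{asp:uni}, the following hold with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] $|\hV^*-V^*|\le\epsilon_n$.
\item[(b)] $V^{\widehat\mu,\nu}\ge V^*-2\epsilon_n$ for every $C$-covered $(\widehat\mu,\nu)\in\Pi$, and $V^{\mu,\widehat\nu}\le V^*+2\epsilon_n$ for every $C$-covered $(\mu,\widehat\nu)\in\Pi$.
\item[(c)] If Assumption~\ref{asp:br} also holds, then $\Gap(\widehat\mu,\widehat\nu)\le4\epsilon_n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Work on the event of Theorem~\ref{thm:eval}. The pairs $(\mu^*,\nu)$ and $(\widehat\mu,\nu^*)$ are $C$-covered, so
\[
V^*-\epsilon_n\le\min_{\nu\in\Pi^{\min}}\hV(\mu^*,\nu)\le\hV^*\le\hV(\widehat\mu,\nu^*)\le V^*+\epsilon_n .
\]
This is (a). If $(\widehat\mu,\nu)\in\Pi$ is $C$-covered, then $V^{\widehat\mu,\nu}\ge\hV(\widehat\mu,\nu)-\epsilon_n\ge\hV^*-\epsilon_n\ge V^*-2\epsilon_n$. The argument for $\widehat\nu$ is symmetric, which gives (b). Applying (b) to the covered best responses gives (c).
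\end{proof}

The two assumptions have separate roles. Unilateral concentration prevents a wrong estimate from discrediting $\mu^*$. Best-response concentration prevents a wrong estimate from hiding the weakness of another strategy. By part (a) and Theorem~\ref{thm:lower}, unilateral concentration alone makes the value learnable from polynomially many trajectories, while a strategy that guarantees this value can require exponentially many.

\begin{remark}
The classes need not be closed under best responses. The outer optimizations can be restricted to any candidate sets that contain $\mu^*$ and $\nu^*$. The proof is unchanged, and it uses covered best responses only for the candidates.
\end{remark}

\subsection{Single-Policy Concentration in MDPs}\label{sec:mdp}

With one player, a wrong estimate is harmless. Even if $\pi$ is uncovered, the learner can achieve the estimate $\hV(\pi)$ by playing $\pi^+$. This is not possible in a game, because $\pi^+$ also changes the opponent's actions.

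\begin{theorem}\label{thm:mdp}
Suppose that $|\mathcal B|=1$.
\begin{enumerate}
\item[(a)] Let $\Pi$ be a finite policy class, and let $\widehat\pi=\pi_0^+$, where $\pi_0$ maximizes $\hV$ over $\Pi$. With probability at least $1-\delta$, we have $V^{\widehat\pi}\ge V^\pi-2\epsilon_n$ for every $C$-covered $\pi\in\Pi$.
\item[(b)] There is an algorithm that uses no policy class and whose output satisfies, with probability at least $1-\delta$,
\[
V^{\widehat\pi}\ge V^\pi-O\bigg(CH^3\Big(\frac{\iota\log(2|\mathcal A|)}{n}\Big)^{1/4}+CH^2\zeta\bigg)
\]
for every $C$-covered Markov policy $\pi$. Here $\iota$ is defined with $|\Pi|=1$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{apx:mdp}. Part (b) shows that trajectories, realizability and coverage of one optimal policy give polynomial sample complexity, with no further assumption.

\begin{remark}[Optimality]
For fixed $H\ge2$, the rate $\sqrt{C\log(|\F||\Pi|)/n}$ in Theorems~\ref{thm:game}(c) and~\ref{thm:mdp}(a) is optimal up to logarithms. This follows from the usual contextual bandit construction \citep[cf.][]{rashidinejad}. Take $|\mathcal B|=1$, $C\ge3$, and $S$ equally likely contexts. In each context, two actions have Bernoulli rewards with means $\frac12\pm\epsilon$ in a hidden order, and each is logged with probability $1/C$. A third action pays $0$. All policies are $C$-covered, and one can take $\log(|\F||\Pi|)=O(S+\log(1/\zeta))$. Swapping the order in one context changes the law of $\D$ by $O(n\epsilon^2/(CS))$ in KL divergence. Assouad's lemma then gives error $\Omega(\min\{1,\sqrt{CS/n}\})$.
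\end{remark}

\section{Conclusion}

With trajectory data, realizability is enough to evaluate any covered strategy, but not to recognize which strategies are covered. A single agent only needs the first ability, so single-policy concentration remains sufficient. In a zero-sum game, unilateral concentration yields the value but not an equilibrium, and adding best-response concentration gives a minimal sufficient assumption.

Three questions remain open. We do not know the optimal power of $H$. Our results for games use finite strategy classes, and without a policy class our rate for MDPs is only $n^{-1/4}$. Finally, our algorithms enumerate the function class, and it would be useful to obtain the same rate with an optimization oracle.

\appendix

\section{Proofs in Section~\ref{sec:eval}}\label{apx:eval}

Fix the target $\pi$. A \emph{weight at step $h$} is a $[0,K]$-valued function $W_h$ of the trajectory up to $(s_h,u_h)$, and $W_0=1$. Given $W_{h-1}$ and $v_h:\S\times\U\to[0,1]$, put $\bar v_h(s)=v_h(s,\pi_h)$ and
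\[
\widetilde\rho_h(u|s)=\frac{\E[W_{h-1}\1\{s_h=s,u_h=u\}]}{\E[W_{h-1}\1\{s_h=s\}]},\qquad
\tpi_h(u|s)=\pi_h(u|s)\big(1-v_h(s,u)\big)+\bar v_h(s)\,\widetilde\rho_h(u|s).
\]
If the denominator vanishes, $\widetilde\rho_h(\cdot|s)$ is an arbitrary distribution. The joint strategy $\tpi$ is Markov even when $\rho$ is not. It is used only in the analysis.

\begin{definition}
The pair $(W_h,v_h)$ is \emph{$\xi$-balanced}, given $W_{h-1}$, if for all $g\in\G$ and $\psi\in\Psi$,
\begin{align}
\big|\E[W_h\,g(s_h,u_h)]-\E[W_{h-1}\,g(s_h,\tpi_h)]\big|&\le\xi,\label{eq:B}\\
K\,\E[v_h(s_h,u_h)\psi(s_h)]&\le2\,\E[W_{h-1}\bar v_h(s_h)\psi(s_h)]+\xi.\label{eq:V}
\end{align}
\end{definition}

Taking $g=1$ gives $\E W_h\le\E W_{h-1}+\xi$. So if $H\xi\le1$ and the first $h$ steps are $\xi$-balanced, then $\E W_h\le2$.

\begin{lemma}[Concentration]\label{lem:conc}
Fix a weight $W_{h-1}$ with $\E W_{h-1}\le2$, and suppose that $\xi=\sqrt{128K\iota/m}\le1$. With probability at least $1-N^2e^{-\iota}$ over $\D_h$, step $h$ of Algorithm~\ref{alg:eval} produces a $\xi$-balanced pair, and
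\begin{equation}\label{eq:I}
\E[W_{h-1}\,g(s_h,\tpi_h)]\le\E[W_{h-1}\,g(s_h,\pi^+_h)]+\xi\qquad\text{for all }g\in\G.
\end{equation}
\end{lemma}

\begin{proof}
Each test is a difference of two numbers in $[0,K]$, so $|T|\le K$. Since $\eta K\le1/32$, the multipliers stay positive. Moreover, $X_1=W-R-(K-R)e$ and $Y_1=(K-R)v-R$, so every test satisfies
\begin{equation}\label{eq:env}
|T|\le W+(K-R)e+(K-R)v=2W-X_1+Y_1 .
\end{equation}

\emph{The total of the multipliers never grows.} By \eqref{eq:rule}, at every state-action pair,
\[
(1-v)\gamma\le(1-v)\gamma_+=v\varphi=e\gamma .
\]
Hence, on every trajectory,
\[
\sum_g\big(\omega(X_g)-\omega(-X_g)\big)X_g\le R\varphi(s)-(K-R)v(s,u)\varphi(s)=-\sum_\psi\omega(Y_\psi)Y_\psi .
\]
The choice of $u^+$ gives $\sum_g\omega(Z_g)Z_g\le0$. Thus $\sum_T\omega(T)T\le0$, and the update does not increase $\sum_T\omega(T)$. It follows that $\prod_{i\le m}(1+\eta T_i)\le N$ for every test.

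\emph{From the sample to the mean.} Let $\E_i$ be the expectation given the first $i-1$ trajectories of $\D_h$, which determine the $i$th rule. The variable
\[
\prod_{i\le m}\frac{(1+\eta T_i)^{-1}}{\E_i[(1+\eta T_i)^{-1}]}
\]
has mean one. By Markov's inequality and a union bound, with probability at least $1-N^2e^{-\iota}$ it is at most $e^\iota/N$ for every test. On this event, $\prod_i\E_i[(1+\eta T_i)^{-1}]\ge e^{-\iota}$. Since $(1+x)^{-1}\le1-x+2x^2$ for $x\ge-1/2$, and $1+y\le e^y$, we get
\[
\sum_i\E_iT_i\le\frac\iota\eta+2\eta\sum_i\E_iT_i^2\le\frac\iota\eta+2\eta K\sum_i\E_i|T_i| .
\]
Let $z(T)=\frac1m\sum_i\E_iT_i$ and $z=\max_Tz(T)$. Then $z\ge0$, because both $X_1$ and $-X_1$ are tests. By \eqref{eq:env},
\[
z\le\frac{\iota}{\eta m}+2\eta K(4+2z)=\frac\xi4+\frac\xi4+\frac\xi8z,
\]
and so $z\le\xi$.

\emph{Averaging the rules.} The average of $R$ over the rules is $W_{h-1}\bar v_h(s_h)$, and the average of $(K-R)e$ is $W_h-W_{h-1}\bar v_h(s_h)$. By the definition of $\widetilde\rho_h$,
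\[
\E[W_{h-1}\bar v_h(s_h)g(s_h,u_h)]=\E[W_{h-1}\bar v_h(s_h)g(s_h,\widetilde\rho_h)].
\]
Using these facts, and $Rv\le R$ in the second line, we obtain
\begin{align*}
z(X_g)&=\E[W_{h-1}g(s_h,\tpi_h)]-\E[W_hg(s_h,u_h)],\\
z(Y_\psi)&\ge K\,\E[v_h(s_h,u_h)\psi(s_h)]-2\,\E[W_{h-1}\bar v_h(s_h)\psi(s_h)],\\
z(Z_g)&=\E[W_{h-1}g(s_h,\tpi_h)]-\E[W_{h-1}g(s_h,\pi_h^+)].
\end{align*}
Together with $z\le\xi$, these give \eqref{eq:B}, \eqref{eq:V} and \eqref{eq:I}.
\end{proof}

\begin{lemma}[Telescoping]\label{lem:tele}
For any weights, any joint strategy $\sigma$ and any $t\in[H+1]$,
\[
\sum_{h<t}\E[W_hr_h]+\E[W_{t-1}V_t^\sigma(s_t)]-V^\sigma=\sum_{h<t}\Big(\E[W_hQ^\sigma_h(s_h,u_h)]-\E[W_{h-1}Q_h^\sigma(s_h,\sigma_h)]\Big),
\]
where $V^\sigma_{H+1}=0$.
\end{lemma}

\begin{proof}
The weight $W_h$ is determined before $(r_h,s_{h+1})$ is drawn. Therefore $\E[W_hQ_h^\sigma(s_h,u_h)]=\E[W_hr_h]+\E[W_hV^\sigma_{h+1}(s_{h+1})]$. Substitute this and $Q_h^\sigma(s,\sigma_h)=V_h^\sigma(s)$ on the right, and sum over $h$.
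\end{proof}

\begin{lemma}[Self-bounding]\label{lem:self}
Let $0<\xi\le1/H$, and suppose that $(W_h,v_h)$ is $\xi$-balanced for every $h\in[H]$. With $\Delta=H\xi+18\zeta$,
\[
\Big|\sum_{h=1}^H\E[W_hr_h]-V^\pi\Big|\le2H\Delta+2H^2\miss_C(\pi).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: passing to true value functions.} Let $Q=Q_h^\sigma$ for any joint strategy $\sigma$. By Assumption~\ref{asp:real} and Lemma~\ref{lem:prod}, some $f\in\F$ has $\|f-Q\|_\infty\le\zeta$, and then $\|\rng f-\rng Q\|_\infty\le2\zeta$. All weights have mean at most $2$, and \eqref{eq:V} with $\psi=1$ gives $K\,\E[v_h(s_h,u_h)]\le5$. Multiply \eqref{eq:B} and \eqref{eq:V} by $H$ and replace $f$ by $Q$. The replacement costs at most $4\zeta$ and $18\zeta$, respectively, so
\begin{align}
\big|\E[W_hQ(s_h,u_h)]-\E[W_{h-1}Q(s_h,\tpi_h)]\big|&\le\Delta,\label{eq:B2}\\
K\,\E[v_h(s_h,u_h)\rng Q(s_h)]&\le2\,\E[W_{h-1}\bar v_h(s_h)\rng Q(s_h)]+\Delta.\label{eq:V2}
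\end{align}

\emph{Step 2: the weights evaluate $\pi$ with any continuation.} Define
\[
\Ev=\sup_{h,\sigma}\ \E_\pi\big[\bar v_h(s_h)\rng Q_h^\sigma(s_h)\big]\le H,
\]
where $\sigma$ ranges over all joint strategies. Fix $t\in[H+1]$ and a joint strategy $\sigma$. Let $\alpha$ follow $\pi$ before step $t$, let $\widetilde\alpha$ follow $\tpi$ before step $t$, and let both follow $\sigma$ from step $t$ on. The performance difference identity \citep{kakade} gives
\[
V^{\widetilde\alpha}-V^{\alpha}=\sum_{h<t}\E_\pi\big[Q_h^{\widetilde\alpha}(s_h,\tpi_h)-Q_h^{\widetilde\alpha}(s_h,\pi_h)\big].
\]
The distributions $\tpi_h(\cdot|s)$ and $\pi_h(\cdot|s)$ are within $\bar v_h(s)$ in total variation, so each summand is at most $\Ev$ in absolute value. Also, $V^\alpha=\sum_{h<t}\E_\pi r_h+\E_\pi V_t^\sigma(s_t)$. Applying Lemma~\ref{lem:tele} to $\widetilde\alpha$ and using \eqref{eq:B2}, we get
\begin{equation}\label{eq:cont}
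\Big|\sum_{h<t}\big(\E[W_hr_h]-\E_\pi r_h\big)+\E[W_{t-1}V_t^\sigma(s_t)]-\E_\pi V_t^\sigma(s_t)\Big|\le(t-1)(\Delta+\Ev).
\end{equation}

\emph{Step 3: the effect of the vetoes is a difference of two values.} Fix $t\in[H]$ and a joint strategy $\sigma$. Put $Q=Q_t^\sigma$ and $\chi(s)=\bar v_t(s)\rng Q(s)$. Let $\sigma'$ and $\sigma''$ both follow $\sigma$ after step $t$. At step $t$, let $\sigma''$ play a minimizer of $Q(s,\cdot)$. Let $\sigma'$ play a maximizer with probability $\bar v_t(s)$ and a minimizer otherwise. Then $V_t^{\sigma'}-V_t^{\sigma''}=\chi$. The sum over $h<t$ in \eqref{eq:cont} does not depend on the continuation. Subtracting \eqref{eq:cont} for $\sigma'$ and $\sigma''$ therefore gives
\begin{equation}\label{eq:chi}
\E[W_{t-1}\chi(s_t)]\le\E_\pi\chi(s_t)+2(t-1)(\Delta+\Ev)\le\Ev+2(H-1)(\Delta+\Ev).
\end{equation}

\emph{Step 4: solving for $\Ev$.} We change measure from $\pi$ to $\rho$, and then use \eqref{eq:V2} and \eqref{eq:chi}:
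\begin{align*}
\E_\pi\chi(s_t)=\E_\pi[v_t(s_t,u_t)\rng Q(s_t)]
&\le C\,\E[v_t(s_t,u_t)\rng Q(s_t)]+H\miss_C(\pi)\\
&\le\frac CK\big(2\,\E[W_{t-1}\chi(s_t)]+\Delta\big)+H\miss_C(\pi)\\
&\le\frac{4CH}K(\Delta+\Ev)+H\miss_C(\pi).
\end{align*}
Here $4CH/K=1/2$. Taking the supremum over $t$ and $\sigma$ gives $\Ev\le\Delta+2H\miss_C(\pi)$. The lemma now follows from \eqref{eq:cont} with $t=H+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eval}]
If $m\ge1$, then $m\ge n/(4H)$. Hence $\xi\le64H\sqrt{C\iota/n}$ and
\begin{equation}\label{eq:eps}
2H\Delta+H\xi\le3H^2\xi+36H\zeta\le\epsilon_n .
\end{equation}
If $m=0$ or $H\xi>1$, then $\epsilon_n\ge H$ and there is nothing to prove. So assume that $H\xi\le1$, and fix $\pi\in\Pi$.

Apply Lemma~\ref{lem:conc} for $h=1,\dots,H$, each time conditioning on the earlier batches. With probability at least $1-HN^2e^{-\iota}$, all steps are $\xi$-balanced and satisfy \eqref{eq:I}. The variable $\sum_hW_hr_h$ then lies in $[0,HK]$ and has mean at most $2H$, so its variance is at most $2H^2K$. By Bernstein's inequality, with probability at least $1-2e^{-\iota}$ its empirical mean on $\D_{H+1}$ differs from its expectation by at most
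\[
\sqrt{4H^2K\iota/m}+2HK\iota/(3m)\le H\xi .
\]
Together with Lemma~\ref{lem:self} and \eqref{eq:eps}, this proves the first inequality, since truncating at $H$ cannot increase the error.

As in Step 1 above, \eqref{eq:I} holds for $Q=Q_h^{\pi^+}$ with $\Delta$ in place of $\xi$. Adding \eqref{eq:B2} gives $\E[W_hQ(s_h,u_h)]-\E[W_{h-1}Q(s_h,\pi_h^+)]\le2\Delta$. Lemma~\ref{lem:tele} with $t=H+1$ then yields
\[
V^{\pi^+}\ge\sum_h\E[W_hr_h]-2H\Delta\ge\hV(\pi)-\epsilon_n .
\]
Summed over $\Pi$, the failure probability is at most $|\Pi|(H+1)N^2e^{-\iota}=\delta$.
\end{proof}

\section{Proofs in Section~\ref{sec:mdp}}\label{apx:mdp}

\begin{proof}[Proof of Theorem~\ref{thm:mdp}(a)]
By Theorem~\ref{thm:eval}, every $C$-covered $\pi\in\Pi$ satisfies
\[
V^{\widehat\pi}\ge\hV(\pi_0)-\epsilon_n\ge\hV(\pi)-\epsilon_n\ge V^\pi-2\epsilon_n .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mdp}(b)]
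Let $\kappa=(\iota\log(2|\U|)/n)^{1/4}$. We may assume that $2HK\kappa\le1$, because otherwise the bound is trivial.

\emph{The algorithm.} We use the classes of Lemma~\ref{lem:boost}. Let $\Sigma=\Soft(\G)$, a class of kernels from $\S$ to $\U$. Let $\G'$ consist of the functions $(x,y)\mapsto y\,g(x)$ for $g\in\G$, where $x\in\S\times\U$ and $y\in\{0,1\}$. Put $\mathcal W=\{Kq(1|\cdot):q\in\Soft(\G')\}$. For $w\in\mathcal W^H$ and $\sigma\in\Sigma^H$, write $w_h$ for $w_h(s_h,u_h)$, set $w_0=1$, and define
\[
\Phi(w,\sigma)=\sum_{h=1}^H\Big(\E[w_hr_h]-\max_{f\in\F}\big|\E[w_hf(s_h,u_h)-w_{h-1}f(s_h,\sigma_h)]\big|\Big).
\]
Let $\widehat\Phi$ be the same expression with empirical means over $\D$. The algorithm maximizes $\widehat\Phi$ and outputs the policy part $\widehat\pi$ of the maximizer.

\emph{Estimation error.} Over all choices of $(w,\sigma)$, the objective involves at most $2H|\mathcal W|^2|\Sigma||\F|$ means of variables bounded by $HK$. The logarithm of this number is $O(\iota\log(2|\U|)/\kappa^2)$. By Hoeffding's inequality and the choice of $\kappa$, with probability at least $1-\delta$,
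\[
\sup_{w,\sigma}|\widehat\Phi(w,\sigma)-\Phi(w,\sigma)|=O(H^2K\kappa).
\]

\emph{The objective is a lower bound.} Lemma~\ref{lem:tele} and Assumption~\ref{asp:real} give $V^\sigma\ge\Phi(w,\sigma)-2HK\zeta$ for all $(w,\sigma)$.

\emph{Some choice has a large objective.} Fix a $C$-covered policy $\pi$. We construct $w_h$, $v_h$ and $\sigma_h$ by induction on $h$, so that every $(w_h,v_h)$ is $2K\kappa$-balanced for the target $\pi$. The earlier steps ensure that $\E w_{h-1}\le2$. Apply Lemma~\ref{lem:conc} to $w_{h-1}$, with a hypothetical batch so large that $\xi\le\kappa$. Its conclusion has positive probability, so a $\kappa$-balanced pair $(W_h,v_h)$ exists.

Next, apply Lemma~\ref{lem:boost} with the measure $d_h^\rho$ and the kernel $q^\circ(1|s,u)=\E[W_h\mid s_h=s,u_h=u]/K$. It gives $w_h\in\mathcal W$ such that $|\E[(w_h-W_h)g(s_h,u_h)]|\le K\kappa$ for all $g\in\G$. Neither $\tpi_h$ nor \eqref{eq:V} depends on $W_h$, so $(w_h,v_h)$ is $2K\kappa$-balanced. Apply Lemma~\ref{lem:boost} once more, with the measure $s\mapsto\E[w_{h-1}\1\{s_h=s\}]$ and the kernel $\tpi_h$. It gives $\sigma_h\in\Sigma$ such that $|\E[w_{h-1}(g(s_h,\sigma_h)-g(s_h,\tpi_h))]|\le\kappa$ for all $g\in\G$.

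For this $(w,\sigma)$, each maximum in $\Phi$ is at most $3HK\kappa$. Lemma~\ref{lem:self} with $\xi=2K\kappa$ then gives
\[
\Phi(w,\sigma)\ge V^\pi-7H^2K\kappa-36H\zeta .
\]
Combining the three bounds and substituting $K=8CH$ proves the claim.
\end{proof}

\section{Auxiliary Lemmas}

\begin{lemma}\label{lem:prod}
For every joint strategy $\sigma$, there is a strategy pair $\pi$ with $Q_h^\pi=Q_h^\sigma$ for all $h$.
\end{lemma}

\begin{proof}
We construct $\pi$ backwards. If $V_{h+1}^\pi=V_{h+1}^\sigma$, then $Q_h^\pi=Q_h^\sigma$. The expectation of $Q_h^\sigma(s,\cdot)$ is a continuous function on the connected set of product distributions, and it attains both the smallest and the largest entry. So some product distribution gives the value $V_h^\sigma(s)$. Taking it as $\pi_h(\cdot|s)$ gives $V_h^\pi=V_h^\sigma$.
\end{proof}

\begin{lemma}\label{lem:boost}
Let $\mathcal X$ and $\mathcal Y$ be finite sets, let $\mathcal H$ be a finite class of functions $\mathcal X\times\mathcal Y\to[0,1]$, and let $\kappa>0$. Put $J=2\log|\mathcal Y|/\kappa^2$, and let $\Soft(\mathcal H)$ be the set of kernels
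\[
q(y|x)\propto\exp\Big(2\kappa\sum_{i=1}^j\pm g_i(x,y)\Big),\qquad 0\le j\le J,\quad g_i\in\mathcal H .
\]
Then $|\Soft(\mathcal H)|\le(2|\mathcal H|+1)^J$. For every kernel $q^\circ$ and every measure $p$ on $\mathcal X$ of mass at most $2$, some $q\in\Soft(\mathcal H)$ satisfies
\[
\Big|\sum_xp(x)\big(g(x,q^\circ)-g(x,q)\big)\Big|\le\kappa\qquad\text{for all }g\in\mathcal H .
\]
\end{lemma}

\begin{proof}
The size bound follows by counting sequences. For the second claim, start from the uniform kernel. While some $g\in\pm\mathcal H$ has $\sum_xp(x)(g(x,q^\circ)-g(x,q))>\kappa$, replace $q$ by $q'\propto q\,e^{2\kappa g}$. By Hoeffding's lemma, at each $x$,
\[
\mathrm{KL}(q^\circ\|q')-\mathrm{KL}(q^\circ\|q)\le-2\kappa\big(g(x,q^\circ)-g(x,q)\big)+\kappa^2/2 .
\]
So each update lowers $\sum_xp(x)\,\mathrm{KL}(q^\circ(\cdot|x)\|q(\cdot|x))$ by more than $\kappa^2$. This quantity is nonnegative and is initially at most $2\log|\mathcal Y|$. Hence the process stops after at most $J$ updates.
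\end{proof}

\end{document}
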